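# Wasserstein Distributionally Robust Control of Partially Observable Linear Systems with Empirical Nominal Distributions Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic control with a Wasserstein penalty reduces to a Riccati equation when the state is measured. We prove that under partial observations, with an empirical nominal distribution, the exact problem admits no polynomial-time algorithm. No complexity conjecture is needed. For stable time-invariant systems of unrestricted dimension with Gaussian sensor noise, computing the optimal cost to a prescribed accuracy is EXPTIME-hard. It is PSPACE-hard when all numbers are written in unary. This holds for a Wasserstein ball and for a Wasserstein penalty, for every horizon of at least three stages and for the average cost, and for adversaries ranging from open-loop to fully informed. When the adversary has the controller's information and the horizon is at least five, the penalized cost is EXPTIME-hard to approximate within any constant factor. Finally, with noise-free sensors, a finitely supported initial state and a critical penalty parameter, it is undecidable whether the optimal cost of a three-stage problem equals a given number, even for one fixed plant.

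## 1 Introduction

A controller designed from a few disturbance samples can perform poorly under the true distribution. Wasserstein distributionally robust control (WDRC) guards against this by letting an adversary move the empirical distribution, either within a Wasserstein ball or at a price proportional to the squared distance. Much of the appeal of this model is computational. Static problems often have exact finite convex reformulations [3], and the penalized linear-quadratic problem with a measured state is solved by a Riccati equation [2].

Hakobyan and Yang [1] posed the partially observable version. They showed that the duality argument of [2] breaks down after one backward step [1, Appendix A]. They therefore replaced the Wasserstein distance by its Gelbrich bound, which retains only two moments. This left open whether the exact problem has some other tractable formulation, and whether any tractable surrogate is guaranteed to be close to it.

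Later exact solutions use Gaussian or elliptical nominal distributions. Affine policies are optimal when the noise terms have zero means or are mutually orthogonal [4, 5, 6], and when one ball contains the law of the whole noise trajectory [7]. They can fail when an unknown mean is shared across stages [8]. These results do not cover stagewise ambiguity around an empirical distribution.

The closest hardness result known to us is [5, Theorem 2.1]: computing a conditional mean is #P-hard when the noise is uniform on a polytope. That result concerns one known distribution and involves no adversary. Other lower bounds concern a discrete decentralized problem [9] or finite Markov decision processes, either partially observable [10] or distributionally robust [11]. Undecidability is known for the partially observable ones over infinite horizons [12].

We answer both questions negatively for polynomial-time methods, in systems of unrestricted dimension.

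1. With an empirical nominal distribution and noisy sensors, the ball and penalty problems are EXPTIME-hard for every horizon $T\ge3$ and for the average cost (Theorem 1). The conclusion does not depend on what the adversary observes or on which player commits first.
2. In the information pattern of [1], for $T\ge5$ and for the average cost, the penalized value is EXPTIME-hard to approximate within any constant factor (Theorem 2).
3. With noise-free sensors, a finitely supported initial state and a critical penalty, the three-stage problem is undecidable for one fixed plant. Its value has no finite semidefinite reformulation (Theorem 3 and Corollary 2).

One mechanism underlies all three results. The adversary can translate a finite pattern of samples to any position, and the controller cannot tell which pattern was moved or how far. A low worst-case cost then forces the policy to solve a translation-invariant linear system on a lattice. Such systems can carry out computations. To program them we use refereed games [13], realization plans [15], interactive proofs [16, 17], and the classical encodings of computations by tableaux and linear inequalities [18, 19].

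Section 2 states the problems. Section 3 introduces lattice programs and encodes them in policies. Sections 4 and 5 present the hardness and undecidability results. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $[s]=\lfloor s+1/2\rfloor$ for entrywise rounding. The 2-Wasserstein distance is $W_2$. Rational numbers are ratios of integers, written in binary unless we say unary. Hardness refers to polynomial-time many-one reductions.

### 2.2 Problem Setup

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
where the $v_t\sim\mathcal N(0,M)$ are independent and $x_0$ has a known law. A policy $\pi$ is a sequence of Borel maps from $I_t=(y_0,\dots,y_t,u_0,\dots,u_{t-1})$ to $u_t$. An adversary $\gamma$ selects a law $\mathbb P_t$, and $w_t$ is drawn from $\mathbb P_t$ given the past. The nominal law $\mathbb Q$ is the empirical distribution of a list of samples. Define
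$$J_T^\lambda(\pi,\gamma)=\frac1T\,\mathbb E\Big[x_T^\top Q_fx_T+\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t-\lambda W_2(\mathbb P_t,\mathbb Q)^2\big)\Big].$$
This is $-\infty$ by convention if the expected penalty is infinite. The average cost $J^\lambda_\infty$ is the upper limit as $T\to\infty$, with the terminal term omitted.

In the *penalty problem*, $\lambda>0$ and $\mathbb P_t$ is unrestricted. In the *ball problem*, $\lambda=0$ and $W_2(\mathbb P_t,\mathbb Q)\le\theta$. Following [1], let $\Gamma$ consist of the adversaries of the form $\mathbb P_t=\gamma_t(I_t)$. The value of either problem is
$$V_T=\inf_\pi\sup_{\gamma\in\Gamma}J_T^\lambda(\pi,\gamma).$$

### 2.3 Information Patterns and Regular Instances

An adversary in $\Gamma_{\rm ol}$ fixes its sequence of laws in advance, and the sequence is constant if $T=\infty$. An adversary in $\Gamma_{\rm full}$ sees the entire past, including the states. Put
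$$\underline V_T=\sup_{\gamma\in\Gamma_{\rm ol}}\inf_\pi J_T^\lambda,\qquad \overline V_T=\inf_\pi\sup_{\gamma\in\Gamma_{\rm full}}J_T^\lambda .$$
The value of every intermediate information pattern, in either order of play, lies in $[\underline V_T,\overline V_T]$. In particular, $V_T$ does.

Let $\Phi=BR^{-1}B^\top-I/\lambda$. The Riccati recursion of [1, 2] is $P_T=Q_f$ and $P_t=Q+A^\top(I+P_{t+1}\Phi)^{-1}P_{t+1}A$. As long as
$$\lambda I\succ P_t\qquad(1\le t\le T),\tag{1}$$
$x^\top P_tx$ is the value from state $x$ of the deterministic state-feedback game with penalty $\lambda|w|^2$.

We call an instance *regular* if its data are rational, $x_0=0$, $A$ is nilpotent, $B$ is invertible, $Q=Q_f\succ0$, $R\succ0$ and $M\succ0$. For the penalty problem we also require $\Phi\succ0$, and (1) for every horizon. Regular penalty instances satisfy Assumptions 1–4 of [1].

## 3 Lattice Programs and Their Encoding

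### 3.1 Lattice Programs

A *lattice program* asks for $k$ fields $\phi_1,\dots,\phi_k:\mathbb Z^m\to[-1,1]$ satisfying finitely many constraints of two kinds:

- *equations* $\sum_l c_l\,\phi_{i_l}(s+\alpha_l)=0$ for all $s\in\mathbb Z^m$, where $c_l=\pm1$, $\alpha_l\in\mathbb Z^m$, and terms may repeat;
- *pins* $\phi_i(\alpha)=b$, where $\alpha\in\mathbb Z^m$ and $b\in[-1,1]$ is rational.

The program is *local* if all shifts and pin sites lie in $\{0,1\}^m$. An *$\eta$-solution* of a local program consists of real-valued fields that satisfy the pins within $\eta$, and satisfy the equations and the bounds $|\phi_i(s)|\le1$ within $\eta$ at each $s\in\{0,1\}^m$.

**Lemma 1.**

(a) *Let $\mathsf L$ be a language in EXPTIME. From a string $\mathsf x$ one can compute, in polynomial time, a positive integer $1/\eta$ and a local program whose equations all have the same number $N$ of terms. The program has a solution if $\mathsf x\in\mathsf L$, and has no $3\eta$-solution otherwise.*

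(b) *If $\mathsf L$ is in PSPACE, then $1/\eta$ and the denominators of the pin values can be polynomially bounded.*

(c) *There are programs $\mathcal L_1,\mathcal L_2,\dots$ with $m=2$ such that $\{\ell:\mathcal L_\ell\text{ has a solution}\}$ is not recursive. They differ only in their pin sites, which are affine in $\ell$, and no field is pinned twice.*

Appendix B.1 proves the lemma.

### 3.2 Encoding by Probes

We store all the fields in one function $f:\mathbb R^p\to\mathbb R$, where $p=m+1+k$. A point of $\mathbb R^p$ is written $d=(s,h,n)$. Here $s$ is a lattice site, $h$ selects a field, and the field's value is a slope of $f$ in the variable $n\in\mathbb R^k$. Put
$$q(d)=16(|s|^2+h^2)+|n|^2,\qquad \tau=(0,2k,0).$$

A *probe* is a finite list of pairs $(\xi,z)$, each consisting of a point and a target. Averaging over the list, define
$$\operatorname{bias}(d)=\operatorname{avg}\big(f(\xi+d)-z\big),\qquad \operatorname{mse}(d)=\operatorname{avg}\big(f(\xi+d)-z\big)^2 .$$
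The *null probes* have all targets equal to zero and the following points.

- **(P1)** The points $(0,1,0)$ and $(0,1,0)+\tau$.
- **(P2)** One probe for each field $i$, with the points $(0,1,e_i)$, $(0,1,-e_i)$ and two copies of $(0,1,0)+\tau$.
- **(P3)** One probe for each equation. For every term $l$, it has the points $(\alpha_l,2i_l-1,c_le_{i_l})$ and $(\alpha_l,2i_l-1,-c_le_{i_l})+\tau$.

Each pin $\phi_i(\alpha)=b$ gives a *pin probe* with the points $(\alpha,2i,e_i)$ and $(\alpha,2i,-e_i)+\tau$, both with target $b$. The *merged probe* contains every pair $(\xi,z)$ of every pin probe, together with its mirror image $(\xi+\tau,-z)$.

**Lemma 2.** *Suppose the program has a solution, and let $\rho\in[2,\infty]$. Then there is a Borel function $f$ with $|f(d)|\le\min\{\rho,|n|\}$ such that $\operatorname{mse}\le q$ on $\mathbb R^p$ for every probe. For the null and merged probes, $|\operatorname{bias}|\le1$ everywhere, and $\operatorname{bias}(d)=0$ when $|n|\le\rho-1$.*

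For the programs of Lemma 1(a) and (b), we fix the constants
$$n_0=\frac{16p}{\eta},\qquad \beta=\frac{\eta}{8n_0N},\qquad a_0=\frac{100\,p\,n_0^2}{\beta},\qquad \rho=1+\frac{a_0}{\eta}.$$
Let $\mathcal T$ be the set of integer points $d$ with $|d|_\infty\le n_0$. On $\mathcal T$ we have $(1+\eta)^2q\le64pn_0^2$. With this $\rho$, Lemma 2 gives, for the null and merged probes,
$$2a_0|\operatorname{bias}|\le\eta q,\qquad a_0^2\operatorname{bias}^2\le\eta q.\tag{2}$$

**Lemma 3.** *Let $f:\mathbb Z^p\to\mathbb R$ be arbitrary.*

(a) *Consider a program from Lemma 1(a). Suppose that $|\operatorname{bias}|\le\beta$ on $\mathcal T$ for the null probes, that $\operatorname{mse}\le1+(1+\eta)^2q$ on $\mathcal T$ for (P1), and that $\operatorname{mse}(0)\le\beta^2$ for the pin probes. Then the program has a $3\eta$-solution.*

(b) *Consider any program. Suppose that $\operatorname{bias}\equiv0$ for the null probes, that $\sup_n(\operatorname{mse}(s,h,n)-|n|^2)<\infty$ for (P1) and every $(s,h)$, and that $\operatorname{mse}(0)\le\varepsilon^2$ for the pin probes. Then some fields with values in $[-1,1]$ satisfy the equations exactly and the pins within $\varepsilon$.*

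These two lemmas are proved in Appendices B.2 and B.3.

## 4 Intractability

### 4.1 Hardness under Every Information Pattern

**Theorem 1.** *Fix $T\in\{3,4,\dots\}\cup\{\infty\}$, and consider either the ball problem or the penalty problem. Given a regular instance and rational numbers $c<c'$, it is EXPTIME-hard to distinguish*
$$\overline V_T\le c\qquad\text{from}\qquad \underline V_T\ge c'.$$
*It is PSPACE-hard to do so when all numbers are written in unary.*

The proof is in Appendix B.4. At one stage, chance names a probe and the adversary chooses a translation. At the next stage, chance independently draws a point from a random probe. The controller sees the translated point and the difference of two tags that identify the probes. If the probes differ, the tag difference reveals the target. If they agree, the controller must rely on the translated point alone.

Since the theorem concerns $\underline V_T$, the difficulty persists when the controller is told the adversary's distribution.

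### 4.2 Inapproximability

**Theorem 2.** *Fix $T\in\{5,6,\dots\}\cup\{\infty\}$ and an integer $K\ge2$. Given a regular instance of the penalty problem, with adversary class $\Gamma$, it is EXPTIME-hard to distinguish*
$$V_T\le1\qquad\text{from}\qquad V_T\ge K.$$
*It is PSPACE-hard to do so when all numbers are written in unary.*

The proof is in Appendix B.5. It uses the fact that an adversary in $\Gamma$ knows its own earlier choices, while the controller does not. The adversary masks a sensor reading with an offset of its own choice. It thereby learns which probe was drawn, without learning the point and without informing the controller. It can then exploit any bias of the policy on that probe. The instances have $\lambda$ only slightly above the level at which the value becomes infinite.

The time hierarchy theorem [20] gives P ≠ EXPTIME, so the first two statements below are unconditional.

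**Corollary 1.** *On regular instances, for the horizons of the respective theorems:*

(i) *no algorithm computes the ball or penalty value within $2^{-l}$ in time polynomial in $l$ and the input length;*

(ii) *for no constant $K$ does a polynomial-time algorithm always return a number in $[V_T,KV_T]$ for the penalty problem;*

(iii) *unless P = PSPACE, no algorithm computes either value within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the unary input length.*

Statement (ii) applies to every polynomial-time surrogate, including those based on the Gelbrich bound. For a fixed finite horizon, the same instances with a measured state are solved by the Riccati recursion [2, Theorem 1].

## 5 Undecidability

With noise-free sensors, a policy can be forced to solve a lattice program exactly and on the whole lattice.

**Theorem 3.** *Consider the penalty problem with adversary class $\Gamma$, $T=3$, $M=0$, $\lambda=1$, and $\mathbb Q$ equal to the point mass at zero. There exist*

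- *fixed rational matrices $A,B,C,Q,Q_f,R$ that satisfy (1), with $Q,Q_f\succeq0$ and $R\succ0$,*
- *a rational number $c$, and*
- *laws $\mu_1,\mu_2,\dots$ for $x_0$, with a fixed finite number of atoms, fixed rational probabilities, and rational atoms that are affine in $\ell$,*

*such that $V_3\ge c$ for every $\mu_\ell$, and the set of $\ell$ for which $V_3=c$ is not recursive.*

Appendix B.6 contains the proof. The parameter $\lambda=1$ is critical there: for any smaller $\lambda$, the adversary gains without bound from an unobserved coordinate.

A semialgebraic subset of the real line meets the positive integers in a finite or cofinite set. The Tarski–Seidenberg theorem therefore gives the following.

**Corollary 2.** *For the plant of Theorem 3, $V_3$ is not a semialgebraic function of the atoms of $x_0$. It is therefore not the optimal value of any finite linear, second-order cone or semidefinite program whose coefficients are semialgebraic functions of those atoms.*

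**Remark 1.** The Gelbrich and Wasserstein distances to a point mass coincide. Theorem 3 thus also applies to the Gelbrich-penalized minimax problem. It does not conflict with the semidefinite program of [1], which presupposes a Kalman filter with $M\succ0$ that uses the adversary's moments.

## 6 Conclusions

Partially observable WDRC with an empirical nominal distribution has no exact polynomial-time solution, even over three stages. In the penalized model of [1], over five or more stages, it has no polynomial-time constant-factor approximation either. Efficient methods with such guarantees must therefore restrict the nominal law, the plant or the policy class.

Our lower bounds concern the optimal cost, and we do not prove matching upper bounds. Theorems 1 and 2 need the state dimension and the sample size to grow, and they do not cover Gaussian nominal laws. We do not know whether undecidability persists with noisy sensors.

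## Appendix A: The Plant Used in Theorems 1 and 2

**Weighted transport costs.** We measure transport by $\|\delta\|_W^2=\delta^\top W\delta$, where $W$ is diagonal with a positive rational square root. The change of variables $x\mapsto W^{1/2}x$ restores the Euclidean cost and keeps the data rational. We take $\lambda=1$, so (1) reads $W\succ P_t$.

**Dynamics.** The state is $x=(x^{\rm key},x^{\rm lab},x^{\rm att},x^1,x^2,x^3,x^{\rm err})$. Each of $x^{\rm att},x^1,x^2,x^3$ consists of a *location* in $\mathbb R^p$ and a scalar *target*. The other blocks are scalars. Set
$$(Ax)^{\rm lab}=x^{\rm key},\quad (Ax)^2=x^1,\quad (Ax)^3=x^2+x^{\rm att},\quad (Ax)^{\rm err}=\text{target of }x^3,$$
and let the other blocks of $Ax$ vanish. The output is
$$y=(x^{\rm lab},\ \text{location of }x^3)+v .$$
Let $\mathbf e$ be the unit vector of $x^{\rm err}$. Take $x_0=0$, $B=I$, $M=\sigma^2I$, $R=rI$ and $Q=Q_f=L\,\mathbf e\mathbf e^\top+rI$.

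Write $\delta^{\rm att}=(d,a)$. We use two versions of the transport cost:
$$\begin{aligned}
\text{(I)}\quad&\|\delta\|_W^2=(1+\eta)^2q(d)+\Lambda^2|\delta^{\rm st}|^2,\\
\text{(II)}\quad&\|\delta\|_W^2=(1+\eta)^2q(d)+(1+2a_0^{-2})^2a^2+\zeta^2(\delta^{\rm key})^2+\Lambda^2|\delta^{\rm st}|^2 .
\end{aligned}$$
In each version, the *stiff* part $\delta^{\rm st}$ collects all entries not otherwise displayed. In (I) we put $\zeta=1$, and in (II) we put $L=1$. The nominal samples vanish in the blocks att and err.

**Rounds.** Choose optimal couplings measurably [21, Corollary 5.22]. Any adversary is then represented as $w_t=\hat w_t+\delta_t$, where $\hat w_t\sim\mathbb Q$ is independent of the past and $\mathbb E\|\delta_t\|_W^2$ is the expected penalty. Variables with negative time indices are zero.

Let $(\xi_t,z_t)$ be the contribution of the nominal samples to $x^3_t$. We will always have $|z_t|\le\rho$. Let $d_t$ be the location of $\delta^{\rm att}_{t-2}$. Let $a_t$ be its target in version (II), and put $a_t=0$ in version (I). Under a policy $u_t=-\hat z_t\mathbf e$,
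$$x^{\rm err}_{t+1}=z_t+a_t-\hat z_t+\Delta_t .$$
Here $\Delta_t$ is a sum of at most five stiff entries, and no entry occurs for two values of $t$. The payoff of *round* $t$ is
$$\Psi_t=L(z_t+a_t-\hat z_t)^2-(1+a_0^{-2})a_t^2-(1+\eta)q(d_t).$$

**Lemma 4.** *Let $\varepsilon\in(0,1]$ and $H>0$. Put $\mu=\varepsilon/(32L\rho^2)$, let $\bar w$ bound the norms of the samples, and choose*
$$\Lambda^2\ge2+5L(1+\mu^{-1})+\frac{9H^2}{\varepsilon\sigma^2},\qquad 110\,r<\min\Big\{\eta,\ a_0^{-2},\ \zeta^2,\ \frac{\varepsilon}{4(\rho^2+\bar w^2)}\Big\}.$$
*Then the instance is regular. Suppose further that $|\hat z_t|\le\rho$ and, for all $t$,*
$$\mathbb E\Psi_t\le\nu_t+\frac\varepsilon4+\frac H\sigma\sum_{i=1}^3\mathbb E|\delta^{\rm st}_{t-i}|.\tag{3}$$
*Then the expected total quadratic cost over $T$ stages, minus $\mathbb E\sum_{t<T}\|\delta_t\|_W^2$, is at most $\sum_{t<T}\nu_t+\varepsilon T$.*

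*Proof.* Young's inequality gives
$$L(x^{\rm err}_{t+1})^2\le L(z_t+a_t-\hat z_t)^2+a_0^{-2}a_t^2+\frac\varepsilon4+L(1+\mu^{-1})\Delta_t^2,$$
and also
$$\frac{3H}{\sigma}|\delta^{\rm st}_t|\le\frac\varepsilon4+\frac{9H^2}{\varepsilon\sigma^2}|\delta_t^{\rm st}|^2 .$$
Moreover, $\sum_t\Delta_t^2\le5\sum_t|\delta^{\rm st}_t|^2$. Since $A^4=0$ and $\|A^i\|\le\sqrt2$,
$$r\sum_{t\le T}|x_t|^2+r\sum_{t<T}|u_t|^2\le110\,r\sum_{t<T}(\rho^2+\bar w^2+|\delta_t|^2).$$
Add these bounds and use (3). The constants total at most $\sum\nu_t+\varepsilon T$. Each squared entry of $\delta_t$ receives a coefficient strictly below its weight in $W$. This proves the cost bound.

With $u=0$ and $\hat w=0$, the same estimates give $\sum x_t^\top Qx_t\le(1-c_0)\sum\|\delta_t\|_W^2$, where $c_0>0$ does not depend on the horizon. A single disturbance of cost $\|x\|_W^2$ produces any state $x$. Backward induction in the deterministic game therefore gives $P_t\preceq(1-c_0)W$. Finally, $\Phi=I/r-W^{-1}\succ0$. ∎

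We also use two elementary facts.

**(F1)** If $v\sim\mathcal N(0,\sigma^2I)$ is independent of $(Y,\Delta)$, then the laws of $(Y,v+\Delta)$ and $(Y,v)$ are within $\mathbb E|\Delta|/(2\sigma)$ in total variation. This follows from Pinsker's inequality.

**(F2)** The effect of past inputs can be subtracted from the outputs. Hence $I_t$ determines the outputs of the uncontrolled system up to time $t$. Under any fixed policy, $x^{\rm err}_{t+1}$ equals its uncontrolled value minus a function of those outputs.

All parameters below are taken to be integers, or reciprocals of integers, within a constant factor of the stated bounds. Their numerators and denominators are then polynomially bounded in the size of the program, $1/\eta$, and the denominators of the pin values. The EXPTIME and PSPACE statements therefore follow from the same reductions, by parts (a) and (b) of Lemma 1 respectively.

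## Appendix B: Proofs

### B.1 Proof of Lemma 1

**Inequalities.** Include a field $o$ with $o(s+e_i)=o(s)$ for all $i$, and pin $o(0)=1$. It represents the constant 1. Let $\Xi(s)$ be a signed sum of $N'$ terms. We express $\Xi\ge0$ by introducing a new field $\psi$ and the equation
$$\Xi(s)+N'\psi(s)-N'o(s)=0 .$$
If $\Xi\ge0$, then $\psi=1-\Xi/N'$ lies in $[0,1]$. Conversely, $\psi\le1$ implies $\Xi\ge0$. In a $3\eta$-solution, the inequality holds on the cube up to a polynomial multiple of $\eta$. Doubling each equation and adding pairs of cancelling terms equalizes the numbers of terms.

**(a)** We use the theorem of Feige and Kilian [13]; see also [14, Section 1.3]. For $\mathsf L\in$ EXPTIME, there is a randomized polynomial-time referee who exchanges private messages with two provers and has the following property. If $\mathsf x\in\mathsf L$, the first prover can force acceptance with probability at least $2/3$. Otherwise, the second prover can force rejection with probability at least $2/3$.

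Pad the protocol so that each prover's transcript has a fixed pattern of question bits and answer bits. A strategy of the first prover is described by a *plan* $(\varrho_0,\dots,\varrho_{\bar l})$ [15]. Here $\varrho_0=1$, and $\varrho_l\ge0$ is a function of the first $l$ bits of that prover's transcript. At a question bit, $\varrho_l=\varrho_{l-1}$. At an answer bit, the two values of $\varrho_l$ sum to $\varrho_{l-1}$.

Let $s\in\{0,1\}^m$ list, in order, the second prover's transcript, the referee's coins, the first prover's transcript, and auxiliary bits. The Cook–Levin construction gives a CNF formula $F(s)$ that is satisfiable in the auxiliary bits exactly when the transcripts are consistent with the coins and the referee rejects.

Against a given plan, the largest rejection probability is obtained from $F\varrho_{\bar l}$ by eliminating the coordinates from last to first. We maximize over the auxiliary bits and the second prover's answers, average over the coins, and sum over the remaining $\bar m$ bits. Replace these sums by averages, and let $O_i$ denote the resulting maximum or average over $s_i$. Put $b=2^{-\bar m}/3$ and
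$$\omega=\min_{\varrho}\,O_1\cdots O_m(F\varrho_{\bar l}).$$
Then $\omega\le b$ if $\mathsf x\in\mathsf L$, and $\omega\ge2b$ otherwise.

Let $i_1,\dots,i_{\bar l}$ be the coordinates of the first prover's transcript. The program has the following fields and constraints. Omitted arguments equal $s$.

- *Bits.* $X_i(s+e_i)=o-X_i$, and $X_i(s+e_{i'})=X_i$ for $i'\ne i$. Pin $X_i(0)=0$.
- *Clauses.* For each clause $\mathsf c$, require $Y_{\mathsf c}\le o-X_i$ if $s_i$ occurs positively in it, and $Y_{\mathsf c}\le X_i$ if $s_i$ occurs negatively.
- *Plan.* $\varrho_0=o$, and $\varrho_l(s+e_i)=\varrho_l$ for $i\notin\{i_1,\dots,i_l\}$. Require $\varrho_l\ge\varrho_{l-1}$ at a question bit, and $\varrho_l+\varrho_l(s+e_{i_l})\ge\varrho_{l-1}$ at an answer bit.
- *Values.* $G_m\ge0$ and $G_m\ge\varrho_{\bar l}-\sum_{\mathsf c}Y_{\mathsf c}$. If $O_i$ is a maximum, require $G_{i-1}\ge G_i$ and $G_{i-1}\ge G_i(s+e_i)$. If it is an average, require $2G_{i-1}\ge G_i+G_i(s+e_i)$. Pin $G_0(0)=b$.

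Suppose $\omega\le b$. Take $X_i=s_i$, let $Y_{\mathsf c}$ indicate that $\mathsf c$ is violated, and take an optimal plan. Put $G_i=O_{i+1}\cdots O_m(F\varrho_{\bar l})$ for $i\ge1$, and $G_0\equiv b$. Extended 2-periodically, these fields solve the program.

Conversely, consider a $3\eta$-solution. In this paragraph, "approximately" allows an error of $\eta$ times a fixed polynomial in the size of the program. Following paths of at most $m$ edges in the cube shows that $o\approx1$, that $X_i\approx s_i$, and that $\varrho_l$ approximately depends only on $s_{i_1},\dots,s_{i_l}$. Set its other arguments to zero. Construct an exact plan $\varrho^*$ by splitting $\varrho^*_{l-1}$, at each answer bit, in proportion to the positive parts of the two values of $\varrho_l$. Split evenly if both positive parts vanish. Errors add from one level to the next, so $\varrho^*_l\le\max\{\varrho_l,0\}$ approximately. Where $F=1$, every $Y_{\mathsf c}$ is approximately nonpositive. Hence $G_m\ge F\varrho^*_{\bar l}$ approximately. The $m$ value constraints now give $b\ge\omega$ approximately. Taking $\eta$ to be $b$ divided by a large enough polynomial excludes $\omega\ge2b$.

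**(b)** The complement of $\mathsf L$ has a public-coin interactive proof with completeness $2/3$ and soundness $1/3$ [16, 17]. Let $s$ list its transcript and the auxiliary bits, and let $F$ express acceptance. The optimal acceptance probability is $O_1\cdots O_mF$, with averages over the coins and maxima elsewhere. Use the same program with $\bar l=0$ and $b=1/3$.

**(c)** Fix a Turing machine whose halting set on the inputs $1^\ell$ is not recursive. Encode it as a cellular automaton of radius one with rule $\mathsf g$. The initial row has a start symbol at $0$, ones at $1,\dots,\ell$, and blanks elsewhere.

Introduce a field $\phi_{\mathsf a}$ for each symbol $\mathsf a$, and four further fields $L_1,L_2,R_1,R_2$. Require
$$L_i(s-e_1)\ge L_i,\qquad R_i(s+e_1)\ge R_i,$$
$$\phi_{\rm blank}\ge L_1,\qquad \phi_{\rm blank}\ge R_2,\qquad \phi_{\rm one}\ge R_1+L_2-o,$$
$$\phi_{\mathsf g(\mathsf a,\mathsf b,\mathsf c)}(s+e_2)\ge\phi_{\mathsf a}(s-e_1)+\phi_{\mathsf b}(s)+\phi_{\mathsf c}(s+e_1)-2o .$$
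Require also $\phi_{\mathsf a}\le0$ for every halting symbol. Pin to 1 the values $\phi_{\rm start}(0)$, $L_1(-e_1)$, $R_1(e_1)$, $L_2(\ell e_1)$ and $R_2((\ell+1)e_1)$.

In any solution, induction on the row shows that the field of the true symbol equals 1 at each site of the computation. So the machine does not halt. Conversely, if it does not halt, the indicators of its tableau and of the four rays in row zero form a solution. ∎

### B.2 Proof of Lemma 2

Let $\chi$ be the projection onto $[-\rho,\rho]$. Define $\psi(2kl)=(-1)^l$ for $l\in\mathbb Z$, and $\psi=0$ at all other integers. Put
$$f(s,h,n)=\sum_{i=1}^k\psi([h]-2i)\,\phi_i([s])\,\chi(n_i).$$
At most one summand is nonzero, so the bound on $|f|$ holds. Also, $f(d+\tau)=-f(d)$.

*Biases.* The last identity makes the bias of (P1) and of the merged probe vanish. The sum over (P2) is either zero or a second difference of $\chi$ at $n_i$ times a factor in $[-1,1]$. In (P3), the two points of term $l$ contribute
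$$\psi([h]-1)\,\phi_{i_l}([s]+\alpha_l)\,\big(\chi(n_{i_l}+c_l)-\chi(n_{i_l}-c_l)\big).$$
This is at most 2 in absolute value. When $|n|\le\rho-1$, the last factor equals $2c_l$, and the contributions cancel by the equation. The claims about biases follow.

*Null probes.* If $|h|<1/2$, then $f(\xi+d)=0$, because every point $\xi$ has an odd $h$-coordinate. Otherwise $q(d)\ge|n|^2+4$. The $n$-coordinates of the points have mean zero and norm at most one. Hence $\operatorname{mse}(d)\le|n|^2+1\le q(d)$.

*Pin probes.* Put $f_\pm=f((\alpha,2i,\pm e_i)+d)$. Then
$$\operatorname{mse}(d)=\tfrac12\big((f_+-b)^2+(f_-+b)^2\big).$$
If $|(s,h)|_\infty<1/2$, then $f_\pm=b\chi(n_i\pm1)$, so $\operatorname{mse}(d)\le|n|^2$. Otherwise, the bounds $\frac12(f_+^2+f_-^2)\le|n|^2+1$ and $|f_+-f_-|\le2$ give $\operatorname{mse}(d)\le|n|^2+4\le q(d)$. Mirror images have the same squared residuals, so the bound extends to the merged probe. ∎

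### B.3 Proof of Lemma 3

For integers $\kappa$, define
$$g_i(s,\kappa)=f(s,2i,\kappa e_i),\qquad \bar g_i(s,\kappa)=f((s,2i,\kappa e_i)+\tau),$$
and put $\phi_i(s)=\frac12(g_i(s,1)-g_i(s,-1))$.

**(a)** Take $s\in\{0,1,2\}^m$ and $|\kappa|\le n_0$. Apply (P1) and (P2) at $d=(s,2i-1,\kappa e_i)\in\mathcal T$. This gives
$$|g_i+\bar g_i|\le2\beta,\qquad |g_i(s,\kappa+1)-2g_i(s,\kappa)+g_i(s,\kappa-1)|\le8\beta .$$
In particular, for $c=\pm1$, the sum $g_i(s,c)+\bar g_i(s,-c)$ is within $2\beta$ of $2c\phi_i(s)$.

For $s\in\{0,1\}^m$, apply (P3) at $d=(s,1,0)$. Each equation then holds within $2N\beta\le\eta$. The pin probes at $d=0$ show that each pin holds within $2\beta$.

It remains to bound the fields. Summing second differences gives
$$\Big|\phi_i(s)-\frac{g_i(s,n_0)-g_i(s,-n_0)}{2n_0}\Big|\le8\beta n_0\le\eta .$$
For $s\in\{0,1\}^m$, the bounds on the bias and mse of (P1) give
$$|g_i(s,\pm n_0)|\le\beta+\sqrt{\operatorname{mse}}\le2+(1+\eta)(n_0+4|s|+8k)\le(1+2\eta)n_0 .$$
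Hence $|\phi_i(s)|\le1+3\eta$.

**(b)** The same identities now hold exactly at every site. Thus $\bar g_i=-g_i$, the function $g_i(s,\cdot)$ is affine with slope $\phi_i(s)$, and the equations hold. The pins hold within $\varepsilon$. Since $g_i(s,\kappa)^2-\kappa^2$ is bounded above in $\kappa$, we get $|\phi_i(s)|\le1$. ∎

### B.4 Proof of Theorem 1

**The instance.** Take a program from Lemma 1(a) or (b). Form a list of *tests* $j=1,\dots,L$. It contains the pin probes. It also contains three copies of each null probe, with all targets replaced by $0$, $a_0$ and $-a_0$ respectively. Each test has a single target $z^{(j)}$. Repeat points so that every test has $4N$ of them.

Put $\nu^{(j)}=(z^{(j)})^2$ for the copies of null probes, and $\nu^{(j)}=0$ for the pin probes. Let $\nu$ be the mean of these numbers. The copy of a null probe with target $a$ has mean squared error
$$\operatorname{mse}-2a\operatorname{bias}+a^2,\tag{4}$$
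where mse and bias refer to the original probe.

Give test $j$ the tag $\mathsf t_j=j+2Lj^2$. A nonzero difference $\mathsf t_j-\mathsf t_{j'}$ determines $j-j'$ through its residue modulo $2L$, and then determines $j+j'$.

Use version (I) of the plant. There is one nominal sample for each triple $(j,j',\xi)$, where $\xi$ is a point of test $j'$:
$$\hat w^{\rm key}=\mathsf t_j,\qquad \hat w^{\rm lab}=-\mathsf t_{j'},\qquad \hat w^3=(\xi,z^{(j')}).$$
Its other blocks vanish. For $t\ge2$, round $t$ uses $j$ from $\hat w_{t-2}$ and $(j',\xi)$ from $\hat w_{t-1}$. Choose
$$K_0=\frac{\beta^2}{4L},\qquad\varepsilon=\frac{K_0}6,\qquad(16L\rho^2+32p)\sigma^2\le\frac\varepsilon4,\qquad H=2L\rho^2 .$$
Choose $\Lambda$ and $r$ by Lemma 4. Put $\kappa_T=1-2/T$, with $\kappa_\infty=1$.

**If the program has a solution, then $\overline V_T\le\kappa_T\nu+\varepsilon$.** Take $f$ from Lemma 2. At time $t\ge2$, the controller rounds the observed label.

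- If the result is zero, $\hat z_t$ is $f$ evaluated at the observed location.
- If the result is $\mathsf t_j-\mathsf t_{j'}\ne0$, then $\hat z_t=z^{(j')}$.
- Otherwise, $\hat z_t=0$.

At $t=1$, it outputs $z^{(j')}$ if the rounded label is $-\mathsf t_{j'}$, and zero otherwise. At $t=0$, it outputs zero.

For $t\ge2$, the output is $(\mathsf t_j-\mathsf t_{j'},\,\xi_t+d_t)+v_t$ plus a stiff term of norm at most $\sum_{i=1}^3|\delta^{\rm st}_{t-i}|$. By (F1), deleting that term changes $L\,\mathbb E(z_t-\hat z_t)^2$ by at most the last term of (3).

After the deletion, the label is misread with probability at most $4\sigma^2$. This contributes at most $16L\rho^2\sigma^2$. If the label is read correctly and $j'\ne j$, the error is zero.

Even for a fully informed adversary, $(j',\xi)$ is independent of $(j,d_t)$. So $j'=j$ has conditional probability $1/L$. Let $v$ be the location noise. By Lemma 2, (2) and (4), the conditional contribution of this event is at most
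$$\mathbb E_v\operatorname{mse}_j(d_t+v)\le\nu^{(j)}+(1+\eta)q(d_t)+32p\sigma^2 .$$
Thus (3) holds with $\nu_t=\nu$ for $t\ge2$. The same estimates give it with $\nu_0=\nu_1=0$. Lemma 4 yields the claim.

**If the program has no $3\eta$-solution, then $\underline V_T\ge\kappa_T(\nu+K_0)$.** For any $f$, put
$$m_j=\max_{d\in\mathcal T}\big\{\operatorname{mse}_j(d)-\nu^{(j)}-(1+\eta)^2q(d)\big\}.$$
We claim that $\sum_jm_j\ge\beta^2/4$.

Evaluation at $d=0$ shows that $m_j\ge0$ for the pin probes and for the copies with target zero. By (4), it also shows that $m_++m_-\ge0$ for the two copies of a null probe with targets $\pm a_0$. If the claim failed, each of these nonnegative quantities would be below $\beta^2/4$. The mse hypotheses of Lemma 3(a) would then hold, and each null probe would have $|\operatorname{bias}(0)|\le\beta/2$. Evaluating one of $m_\pm$ at $d\in\mathcal T$ and the other at $0$ would give
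$$2a_0|\operatorname{bias}(d)-\operatorname{bias}(0)|\le1+64pn_0^2\le a_0\beta .$$
Lemma 3(a) would produce a $3\eta$-solution, a contradiction.

Only finitely many values of $f$ matter, and they may be restricted to $[-\rho,\rho]$. By the minimax theorem [22], there is therefore a joint law of $(j,d)$, with $j$ uniform and $d\in\mathcal T$, such that
$$\mathbb E\operatorname{mse}_j(d)\ge\nu+K_0+\bar S\quad\text{for every }f,\qquad \bar S=(1+\eta)^2\,\mathbb Eq(d).\tag{5}$$

Let $\mathbb P$ be obtained from $\mathbb Q$ by drawing $d$ given $j$ and placing it in the location of $w^{\rm att}$. Then $W_2(\mathbb P,\mathbb Q)^2\le\bar S$. The adversary uses $\mathbb P$ at every stage, except that it uses $\mathbb Q$ at the last two stages when $T$ is finite.

The variables of different rounds are independent. Condition on those of the other rounds and on all sensor noises. On the event $j'=j$, fact (F2) makes the controller's estimate a function of $\xi+d$. This event has probability $1/L$ and is independent of $(j,d)$. So (5) gives
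$$L\,\mathbb E(x^{\rm err}_{t+1})^2\ge\nu+K_0+\bar S\qquad(2\le t<T).$$
Summing and subtracting the penalties proves the claim. Since $\kappa_T\ge1/3$, the two bounds differ by at least $K_0/6$.

**The ball problem.** Add an unobserved scalar state with $x^+_{t+1}=u_t^++w_t^+$. Give it nominal disturbance zero, transport weight 1, state cost 1 and input cost $r$. Take an integer $\theta$ with $\theta^2\ge64pn_0^2$.

For the upper bound, set $u^+=0$. Every admissible adversary satisfies $\mathbb E(w_t^+)^2\le\theta^2-\mathbb E\|\delta_t\|_W^2$. The proof of (3) applies unchanged.

For the lower bound, let $w_t^+$ be independent and centered, with variance $\theta^2-\bar S$ when $\mathbb P$ is used and $\theta^2$ when $\mathbb Q$ is used. The resulting laws lie in the ball, and the controller cannot reduce these variances. Both bounds therefore increase by exactly $\theta^2$. ∎

### B.5 Proof of Theorem 2

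**The instance.** Index the null probes and the merged probe by $j=1,\dots,\bar J$. Use version (II) of the plant. There is one nominal sample for each pair $(\xi,z)$ of each probe $j$:
$$\hat w^{\rm lab}=j,\qquad \hat w^1=(\xi,z).$$
Its other blocks vanish. Let $N_1$ be the number of samples. Round $t\ge3$ uses the sample $\hat w_{t-3}$. Its label appears in $y_{t-2}$, just before $(d_t,a_t)$ is chosen.

On $\mathcal A=\mathcal T\times\{0,\pm a_0\}$, define
$$S(d,a)=(1+\eta)^2q(d)+(1+2a_0^{-2})^2a^2,$$
and let $S_{\max}=64pn_0^2+9a_0^2$, which bounds $S$. Put $K_0=\beta^2/(2N_1^2)$ and $\varepsilon=K_0/(5K)$. Choose an integer $D$ and a noise level $\sigma$ such that
$$\varsigma:=\frac{\bar J}{D}+4\sigma^2\le\frac{K_0}{6S_{\max}},\qquad 32p\sigma^2\le\frac\varepsilon4 .$$
Put $\zeta=K_0/(3D)$, $H_0=12a_0^2\rho^2$ and $H=5H_0$. Choose $\Lambda$ and $r$ by Lemma 4.

**If the program has a solution, then $V_T\le\varepsilon$.** For $t\ge3$, let $\hat z_t$ be the function $f$ of Lemma 2 evaluated at the observed location. For $t\le2$, let $\hat z_t=0$, so that $\Psi_t\le0$.

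Fix $t\ge3$ and drop the time index. Then
$$\Psi=(z-\hat z)^2+2a(z-\hat z)-a^2/a_0^2-(1+\eta)q(d).$$
Put $U=a^2/(2a_0^2)+(1+\eta)q(d)$. Since $|z-\hat z|\le2\rho$, we have $-H_0-3U\le\Psi\le H_0-U$. Hence
$$\Psi\le\tilde\Psi:=\Psi\,\mathbf 1\{U\le H_0\}\in[-4H_0,H_0].$$

We compare the law of $(j,\xi,z,d,a,\hat z)$ with an ideal law, obtained by two modifications.

1. Delete the stiff perturbations from the location observed at time $t$.
2. Delete the stiff term $C\delta_{t-3}$ from $y_{t-2}$, and draw $(d,a)$ by applying the adversary's same rule to the modified information.

By (F1), the two laws are within $\sigma^{-1}\sum_{i=1}^3\mathbb E|\delta^{\rm st}_{t-i}|$ in total variation. The expectations of $\tilde\Psi$ therefore differ by at most the last term of (3).

In the ideal law, the adversary's information depends on $\hat w_{t-3}$ only through $C\hat w_{t-3}=(j,0)$. So, given $(j,d,a)$, the pair $(\xi,z)$ is uniform on probe $j$. The conditional expectation of $\Psi$ is then
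$$\mathbb E_v\big[\operatorname{mse}_j(d+v)-2a\operatorname{bias}_j(d+v)\big]-a^2/a_0^2-(1+\eta)q(d).$$
Maximize over $a$ inside the expectation and use Lemma 2 and (2). The result is at most
$$(1+\eta)\big(\mathbb E_vq(d+v)-q(d)\big)\le32p\sigma^2\le\varepsilon/4 .$$
The indicator in $\tilde\Psi$ depends only on $(d,a)$, so the same bound holds for $\tilde\Psi$. Thus (3) holds with $\nu_t=0$, and Lemma 4 applies.

**If the program has no $3\eta$-solution, then $V_T\ge K_0/5$.** For any $f$, put
$$m_j=\max_{(d,a)\in\mathcal A}\big\{\operatorname{mse}_j(d)-2a\operatorname{bias}_j(d)+a^2-S(d,a)\big\}\ge0 .$$
Suppose that $\mathbb Em_j<2K_0$, where $j$ has its nominal law. Then every $m_j$ is at most $\beta^2/N_1$. The choice $a=0$ gives the mse hypotheses of Lemma 3(a). The choices $a=\pm a_0$ give $2a_0|\operatorname{bias}_j|\le9+64pn_0^2\le a_0\beta$ on $\mathcal T$. This contradicts the absence of a $3\eta$-solution.

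By the minimax theorem, there is therefore a random table $(d^{(j)},a^{(j)})_{j\le\bar J}$ with entries in $\mathcal A$, independent of the sample, such that
$$\mathbb E\big(z+a^{(j)}-f(\xi+d^{(j)})\big)^2\ge2K_0+\bar S\quad\text{for every }f,\qquad\bar S=\mathbb ES(d^{(j)},a^{(j)}).\tag{6}$$

For each round $4\le t<T$, independently draw such a table and a key $\mathsf k$ uniform on $\{1,\dots,D\}$. Each realization of these draws defines an adversary in $\Gamma$ that only translates $\mathbb Q$, as follows.

- At time $t-4$, it adds $\mathsf k$ to $w^{\rm key}$. This costs at most $K_0/3$.
- At time $t-2$, it subtracts $\mathsf k$ from the uncontrolled label $j+\mathsf k+v^{\rm lab}_{t-2}$. It decodes the nearest index and places the corresponding table entry in $w^{\rm att}$.

Fix any policy and average over the draws. Consider the event
$$|v^{\rm lab}_{t-2}|<\tfrac12\quad\text{and}\quad\bar J<j+\mathsf k\le D,$$
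which has probability at least $1-\varsigma$. On this event the adversary decodes correctly. Condition further on $j+\mathsf k$, on all sensor noises, and on the variables of the other rounds. Each value in $\{\bar J+1,\dots,D\}$ has probability $1/D$ whatever $j$ is. The sample and the table therefore keep their original joint law. By (F2), the controller's estimate is a function of $\xi+d^{(j)}$, so (6) applies.

The expected squared error of the round, minus its expected penalties, is thus at least
$$(1-\varsigma)(2K_0+\bar S)-\bar S-\varsigma S_{\max}-K_0/3\ \ge\ K_0 .$$
For finite $T$, some realization of the draws achieves at least the average. This gives $V_T\ge(1-4/T)K_0\ge K_0/5$.

For $T=\infty$, first project the controller's estimates onto $[-\rho,\rho]$. This only decreases the errors and makes the payoff of every round bounded. The reverse Fatou lemma then shows that the mean, over the draws, of the upper limit of the average payoffs is at least $K_0$.

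Finally, multiply $Q$, $Q_f$, $R$ and $\lambda$ by $1/\varepsilon$. Regularity is preserved, and the two bounds become $1$ and $K$. ∎

### B.6 Proof of Theorem 3

**The instance.** Take $\mathcal L_\ell$ from Lemma 1(c). Index its null probes and its merged probe by $j=1,\dots,\bar J$, repeating (P1) until $\bar J$ is a perfect square. Let $j^*$ be the index of the merged probe. Within each of these probes, the targets have mean zero and the point determines the target.

The state has three blocks $x^0,x^1,x^2$, each consisting of a location and a target. It also has scalar blocks $x^{\rm in},x^{\rm lab},x^{\rm att},x^{e},x^{e'}$. The input is scalar. Apart from the disturbance, which enters every entry, the dynamics are
$$x^{\rm lab}\leftarrow x^{\rm in},\qquad x^1\leftarrow x^0,\qquad x^2\leftarrow x^1,$$
$$x^e\leftarrow(\text{target of }x^2)-u,\qquad x^{e'}\leftarrow x^{\rm att}-u,$$
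and all other blocks are reset to zero. The output is $y=(x^{\rm lab},\text{location of }x^2)$. Take $Q=0$, $R=6$ and terminal cost $\frac12\big((x^e)^2+(x^{e'})^2\big)$.

We weight the transport cost as in Appendix A, with the following weights.

| Entries | Weight |
|---|---|
| $n$-entries of $x^1$ | $1/(4\bar J)$ |
| $n$-entries of $x^2$ | $1/4$ |
| other entries of $x^1$ and $x^2$ | $4$ |
| all remaining entries | $1$ |

Initially, $x^{\rm in}=j$ is uniform, $x^0=(\xi,z)$ is uniform on probe $j$, and the other blocks vanish. Only the atoms of this law depend on $\ell$, and they do so affinely. Put $c_*=\frac78\mathbb Ez^2$ and $c=c_*/3$. We work with the total cost $3J_3^\lambda$.

Since $\mathbb Q$ is the point mass at zero, the expected penalty at stage $t$ is $\mathbb E\|w_t\|_W^2$. Let $z'$ be the target of $x^2_2$, let $a=x_2^{\rm att}=w_1^{\rm att}$, and write $u_2=\hat z/8$. We have $\max_w\{\frac12(x+w)^2-w^2\}=x^2$. The payoff of the last stage is therefore at most
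$$(z'-u_2)^2+(a-u_2)^2+6u_2^2=\tfrac18(\hat z-z')^2+\tfrac78z'^2+a^2-\tfrac14a\hat z.\tag{7}$$
Equality is attainable if the adversary knows $z'$ and $a$.

Condition (1) can be checked directly. First, $P_3=Q_f\prec W$. Next, the form $P_2$ is $z'^2+a^2-(z'+a)^2/8$, which is strictly below $4z'^2+a^2$. Finally, the form $P_1$ is at most $4/3$ times the squared target of $x^1$, whose weight is 4.

**If $\mathcal L_\ell$ has a solution, then $V_3\le c$.** Take $f$ from Lemma 2 with $\rho=\infty$, and set $u_0=u_1=0$. Call $j$ *live* if $y_1^{\rm lab}=j+w_0^{\rm lab}$ is at distance less than $1/2$ from $j^*$. If $j$ is live, let $\hat z$ be $f$ evaluated at the location observed at time 2. Otherwise, let $\hat z=0$.

We have $y_0=0$, and $y_1$ depends only on $(j,w_0)$. So, given $(j,w_0,w_1)$, the pair $(\xi,z)$ is uniform on probe $j$. Write
$$x^2_2=(\xi+d^0+d^1,\ z+\Delta),$$
where $d^0$ and $d^1$ come from $w_0$ and $w_1$ respectively. All biases vanish, so $z$ and $\hat z$ have conditional mean zero. The expectation of (7) is therefore
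$$c_*+\tfrac18\mathbb E(\hat z-z)^2+\mathbb E(\Delta^2+a^2).$$
The penalties on the target entries and on $w_1^{\rm att}$ cover the last term.

If $j$ is live, the conditional mean of $(\hat z-z)^2$ is at most $q(d^0+d^1)\le2q(d^0)+2q(d^1)$. Given $w_0$, at most one index is live. If $j$ is not live, the error vanishes unless $j=j^*$. In that case $|w_0^{\rm lab}|\ge1/2$ and the squared error is at most 1. Hence
$$\tfrac18\mathbb E(\hat z-z)^2\le\mathbb E\Big[\frac{q(d^0)}{4\bar J}+\frac{q(d^1)}4+(w_0^{\rm lab})^2\Big].$$
The remaining penalties cover the right side. The total cost is at most $c_*$.

**Always $V_3\ge c$, and equality implies that $\mathcal L_\ell$ has a solution.** Let $\pi$ have worst-case total cost at most $c_*+\varepsilon$, where $\varepsilon$ is real. Define $f(\xi')$ to be $8u_2$ when the outputs are $y_0=0$, $y_1=(j^*,0)$ and $y_2=(0,\xi')$.

Fix an index $j_0$, a point $d=(s,h,n)$ and a real number $a$. Consider the following deterministic adversary. Entries that are not mentioned are zero.

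- At time 0, it sets $w^{\rm lab}=j^*-j_0$ and places $(0,0,n/2)$ in the location of $w^1$.
- At time 1, it reads $j$ from $y_1$. If $j=j_0$, it places $(s,h,n/2)$ in the location of $w^2$ and sets $w^{\rm att}=a$.
- At time 2, it recovers $\xi$, and hence $z$, from $y_2$. It then attains equality in (7).

The inputs do not affect the outputs. So $\hat z=f(\xi+d)$ whenever $j=j_0$. For the other indices, discard the nonnegative term $\frac18(\hat z-z)^2$. Subtracting the penalties and multiplying by $8\bar J$ gives
$$\operatorname{mse}_{j_0}(d)-2a\operatorname{bias}_{j_0}(d)\le8\bar J\big(\varepsilon+(j^*-j_0)^2\big)+32(|s|^2+h^2)+|n|^2 .$$

Since $a$ is arbitrary, every bias vanishes. The choice $j_0=j^*$ and $d=0$ gives $\operatorname{mse}_{j^*}(0)\le8\bar J\varepsilon$. In particular $\varepsilon\ge0$, so $V_3\ge c$.

By Lemma 3(b), some fields with values in $[-1,1]$ satisfy the equations exactly and the pins within a fixed multiple of $\sqrt\varepsilon$. If $V_3=c$, we may let $\varepsilon\to0$. A pointwise convergent subsequence of these fields then solves $\mathcal L_\ell$.

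Thus $V_3=c$ exactly when $\mathcal L_\ell$ has a solution. Lemma 1(c) completes the proof. ∎
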